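# The Value of the Second Hop in Decentralized Federated Learning With Energy Harvesting Devices

Claude

*Autonomous unpublished manuscript*

**Abstract.** In decentralized federated learning (DFL) with energy harvesting, devices spend random energy supplies on broadcasting model updates over interfering links. Zhang, Cao, and Letaief proposed choosing each transmit power from the states within two hops. We ask how much the second hop is worth, measured by the weighted number of delivered updates. Let $\Delta$ be the maximum degree, and fix the number of power levels. We prove that the largest possible gain of two-hop over one-hop policies is $\Theta(\log^3\Delta/\log\log\Delta)$. This is also the exact worst-case order of the loss of zero-hop and of one-hop policies against centralized control. The upper bound is uniform in the network size, the horizon, the battery capacity, and the channel and harvest statistics. For sparse mixing matrices, the one-hop loss has the same order, but the second hop reduces it to $O(\log^2\Delta/\log\log\Delta)$. Finally, every fixed radius loses at least $(\log\Delta)^{1-o(1)}$ on some network. In particular, two-hop policies are not asymptotically optimal in general.

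## I. Introduction

In DFL, wireless devices train a common model by exchanging updates with their neighbors. Energy harvesting (EH) lets them run without external charging, but it complicates power control. A transmission drains a battery that refills at random, and it interferes with other transmissions. The best decision for one device can therefore depend on the states of distant devices, which no server is available to collect.

Zhang, Cao, and Letaief [1] derived a convergence bound for this setting and turned its minimization into a multi-agent Markov decision process (MDP). They proposed policies that observe a two-hop neighborhood. In their ablation study with i.i.d. data, radii zero, one, and two give accuracies of 75.9%, 73.3%, and 84.2%. These figures describe one algorithm in one experiment. They leave open what the best policy of each radius can achieve.

Several lines of work bear on this question. For networked MDPs, localized methods were developed in [2]. The gap between $\kappa$-hop and centralized policies was shown in [3] to decay polynomially in $\kappa$, under discounting, entropy regularization, and a condition on the interaction strength. The recent study [4] shows that localized policy gradients can stall at suboptimal points. For independent transitions, [5] bounds the cost of losing communication by the dependence that a policy creates between agents. In wireless access, channel-aware ALOHA loses only a constant factor for symmetric users with a common receiver [6]. For EH devices, universally near-optimal control is known for one link [7], and distributed policies have been learned for large networks [8]. None of these works determines the worst-case loss of a given radius under strong interference on an arbitrary graph.

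In this paper, we study that loss in the MDP of [1].

### A. Contributions

- We determine the worst-case order of the loss for radii zero and one, and of the gain from the second hop. All three are $\Theta(\log^3\Delta/\log\log\Delta)$.
- We show that two hops improve the worst-case guarantee by a factor $\Omega(\log\Delta)$ when each device has $O(\log\Delta)$ nonzero mixing weights. The interference graph may still be dense.
- We show that radius $\kappa$ can lose a factor $\ln\Delta/(C\log^*\Delta)^{\kappa+1}$, even when the policy is designed with full knowledge of the network.

Our upper bounds combine the fingerprint idea of graph containers [9], [10] with conditioning on random samples, as in [11]. Batteries are handled by an online contention resolution scheme in the sense of [12]. The first lower bound uses rare, fully active blocks, an idea from [13]. The second adapts round elimination by self-reduction, introduced for matching in [14].

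### B. Organization and Notations

Section II gives the model. Section III constructs localized policies, Section IV proves their limits, and Section V concludes. The proofs are in the Appendix.

*Notations:* $C$ is an absolute constant that may change between occurrences, and $x^+=\max\{x,0\}$. Entropy $\mathsf H$ and divergence $\mathrm{KL}$ are in nats. With $\tau_0=1$ and $\tau_{i+1}=\exp(\tau_i)$, we set $\log^*x=\min\{i:\tau_i\ge x\}$.

## II. System Model

### A. Communication Model

There are $m$ devices on a graph with neighborhoods $\mathcal N_i$ of size at most $\Delta$, where $\Delta\ge8$. The mixing matrix $(a_{ij})$ is symmetric and doubly stochastic, and it is supported on the edges and the diagonal. We allow zero weights on edges. Such edges carry only interference.

In slot $t\le T$, device $j$ chooses a power $p_{j,t}$ from a set of at most $Q\ge2$ levels that includes $0$. Let $h_{ij,t}$ be the gain from $j$ to $i$. As in [1], the packet is decoded with probability

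$$
1-q_{ij,t}=\exp\left(-\varphi\,\frac{\sigma_i^2+\sum_{k\in\mathcal N_i\setminus\{j\}}p_{k,t}h_{ik,t}}{p_{j,t}h_{ij,t}}\right),
$$

which is read as $0$ when $p_{j,t}h_{ij,t}=0$.

### B. Energy Harvesting Model

Computing an update and sending it at power $p$ costs $e_j(p)$, where $e_j$ is increasing and $e_j(0)=0$. The initial battery levels are given. With harvests $u_{j,t}\ge0$,

$$
e_j(p_{j,t})\le b_{j,t},\qquad b_{j,t+1}=\min\{b_{j,t}-e_j(p_{j,t})+u_{j,t},\,b^{\max}\}. \tag{1}
$$

**Assumption 1.** The gain processes of the directed links and the harvest processes of the devices are finite-valued, mutually independent, and unaffected by the actions.

This is the product structure of [1], read link by link. Each process may be arbitrarily dependent over time. The *Markov case* is that of [1], with Markov gains and i.i.d. harvests.

### C. Problem Formulation

The *throughput* of a policy is

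$$
\Phi=\mathbb E\sum_{t=1}^T\sum_{j=1}^m\sum_{i\in\mathcal N_j}a_{ij}(1-q_{ij,t}).
$$

The cost $J$ in [1] is a fixed positive multiple of $T\sum_{i\ne j}a_{ij}-\Phi$.

A device observes its battery, its past harvests, and the gains of its incident links. In a *$\kappa$-hop policy*, each action is a function of the current and past observations of the devices within $\kappa$ hops. This class contains the localized policies of [1], up to randomization. Private or shared randomization does not raise the optimum, since the best realization can be fixed in advance.

Let $\Phi_\kappa$ be the optimal $\kappa$-hop throughput and $\Phi^*$ the centralized optimum. We seek the worst-case ratios among $\Phi_0\le\Phi_1\le\Phi_2\le\dots\le\Phi^*$.

## III. Fingerprint-Based Localized Policies

### A. One-Slot Rule

We simulate the centralized policy offline and publish a small random sample of its decisions, called a fingerprint. Each device then imitates its posterior behavior given this sample. The sample must be large enough to predict interference. It must also reveal little about most devices, since their real states are independent of the simulation.

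We state this tradeoff abstractly. Devices have independent *types* $\omega_j$. On the same finite probability space, device $j$ has a *record* $\xi_j$, which determines its type, a *label* $\mu_j$, and a *value* $W_j\ge0$. Records may be dependent. The *level* of a record is $c_j=\lfloor\log_2W_j\rfloor$, with $c_j=-\infty$ if $W_j=0$.

Fix an integer $M$. A *test* is a function $\psi(k,\omega,\mu)\in[0,1]$ that vanishes for all but at most $M$ devices $k$. Each positive-value record $\xi$ of device $j$ comes with a test $\chi_{j,\xi}$ that vanishes for $k=j$. Define the *conflict* of $j$ as

$$
X_j=\sum_{k:\,c_k\ge c_j}\chi_{j,\xi_j}(k,\omega_k,\mu_k),
$$

with $X_j=0$ if $W_j=0$. Put $V=\mathbb E\sum_jW_j$ and $\lambda=\ln M$.

**Lemma 1.** Let $M\ge M_0$, a sufficiently large absolute integer. Suppose that:

- (a) each label takes at most $M$ values;
- (b) for each device $j$ and type $\omega$, the tests $\chi_{j,\xi}$ of the records of type $\omega$ lie in the convex hull of at most $M$ tests;
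- (c) $W_j\in\{0\}\cup[\bar W_j/M,\bar W_j]$ for constants with $\sum_j\bar W_j\le MV$;
- (d) $\mathbb E\sum_jW_jX_j\le4\lambda V$.

Then each device can use its type, private coins, and a shared seed independent of the types to *request* at most one positive-value record $\hat\xi_j$ of its own type, so that

$$
\mathbb P(\hat\xi_j=\xi\mid\omega_j)\le\mathbb P(\xi_j=\xi\mid\omega_j), \tag{2}
$$

$$
\mathbb E\sum_j\hat W_j(1-2\hat X_j)^+\ge\frac{\ln\lambda}{C\lambda^2}\,V. \tag{3}
$$

Here $\hat W_j$ and $\hat X_j$ are computed from the requested records, and a device without a request has value zero.

*Proof:* See Appendix A.

### B. Battery Admission Rule

Requests made independently in different slots may violate (1). The next lemma repairs this for any initial charge.

**Lemma 2.** Fix a device and its harvest sequence. Let $(x_t^*)$ be a random sequence of energy expenditures satisfying (1). Let $(x_t)$ be independent requests with $\mathbb P(x_t=x)\le\mathbb P(x_t^*=x)$ for all $t$ and $x>0$. There is a causal randomized rule, not depending on these distributions, that respects (1) and admits each request, conditionally on its size, with probability at least $1/(128(4+\log_2Q))$.

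*Proof:* See Appendix B.

### C. Algorithm Development

The two rules combine as follows. Appendix C specifies the records and tests, and gives a simpler request rule for slots dominated by rare events.

**Algorithm 1: Fingerprint-based power control**

1. *Offline:* For every slot, draw an independent fingerprint of the centralized policy and store it at the devices.
2. *Request:* Each device proposes a power by Lemma 1.
3. *Admission:* Each device filters its request by Lemma 2.
4. *Withdrawal (two-hop version only):* A device withdraws if $\hat X_j>1/2$.
5. *Transmission:* The remaining requests are sent.

Without Step 4, we protect valuable transmissions by using only one of $O(\log\Delta)$ groups of levels. With Step 4, less valuable requests give way to more valuable ones, and all levels can be used together.

### D. Performance Analysis

Let $\Lambda=\ln(\Delta Q)$.

**Theorem 1.** Under Assumption 1,

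$$
\Phi^*\le C\,(\ln Q)\,\frac{\Lambda^3}{\ln\Lambda}\,\Phi_0 .
$$

In the Markov case, this guarantee is attained by deterministic rules in which $p_{j,t}$ depends only on $t$, $b_{j,t}$, and the outgoing gains $(h_{ij,t})_i$.

**Theorem 2.** Suppose in addition that every device has at most $f$ edges of positive mixing weight. Then

$$
\Phi^*\le C\,(\ln Q)\,\frac{(\Lambda+f)^2}{\ln(\Lambda+f)}\,\Phi_2 .
$$

*Proof:* Both theorems are proved in Appendix C.

**Remark 1.** These results concern what information permits. We do not claim that the policies can be computed efficiently, and the two-hop policy uses memory. The guarantees are multiplicative in $\Phi$. They are not multiplicative bounds on $J$ or statements about test accuracy.

## IV. Limits of Localized Policies

Both results below use connected networks in the Markov case, with $Q=2$ and $f=1$. The zero edge weights can be replaced by small positive ones, as [1] requires, with an arbitrarily small change in every throughput.

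### A. One Hop

**Theorem 3.** For every sufficiently large $\Delta$, there is an instance with

$$
\Phi^*=\Phi_2\ge\frac{\ln^3\Delta}{C\ln\ln\Delta}\,\Phi_1>0 .
$$

*Proof:* See Appendix D.

Theorems 1 and 3 together answer our question.

**Corollary 1.** For fixed $Q$, the suprema of $\Phi_2/\Phi_1$, $\Phi^*/\Phi_1$, and $\Phi^*/\Phi_0$ over instances with $\Phi^*>0$ and degree at most $\Delta$ are all

$$
\Theta\!\left(\frac{\log^3\Delta}{\log\log\Delta}\right).
$$

**Remark 2.** The first two orders also hold for the memoryless policies of [1]. The Markov rules of Theorem 1 are one-hop policies in that sense, and the network in Theorem 3 has diameter two. Since Theorem 3 has $f=1$, Theorem 2 strictly separates the worst-case losses of one and two hops for sparse mixing matrices.

### B. Any Fixed Number of Hops

**Theorem 4.** For every sufficiently large $\Delta$ and every $\kappa\ge0$, there is an instance with

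$$
\Phi^*\ge\frac{\ln\Delta}{(C\log^*\Delta)^{\kappa+1}}\,\Phi_\kappa>0 .
$$

*Proof:* See Appendix E.

**Remark 3.** Theorem 2 of [1] states that the cost of a two-hop policy tends to the centralized optimum as the number of improvement steps grows. This would imply $\Phi_2=\Phi^*$, so it cannot hold in general. Its proof compares two iterates of the localized softmax update, and then substitutes the centralized optimal policy for one of them. That policy need not be a fixed point of the update.

**Remark 4.** Our instances use random harvests and $T=2$. A variant with i.i.d. fading gives Theorem 4, and Theorem 3 with $\Phi_0$ in place of $\Phi_1$, for every $T\ge2$.

## V. Conclusion

We have shown that the second hop can multiply the throughput of EH-enabled DFL by $\Theta(\log^3\Delta/\log\log\Delta)$, and by no more. It strictly improves the worst-case guarantee for sparse mixing matrices, but no fixed radius gives a constant-factor guarantee. We have not determined the exact loss that remains at radius two. Its exponent of $\log\Delta$ lies between one and two for sparse mixing matrices, and between one and three in general.

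## Appendix

### A. Proof of Lemma 1

Set

$$
\epsilon=\frac{\ln\lambda}{400\lambda},\qquad\eta=\frac{\epsilon}{M},\qquad\theta=\sqrt\lambda,\qquad R=\frac{160\lambda}{\epsilon}.
$$

Process the finite levels in decreasing order, with $M$ rounds per level. In each round of level $c$, sample every device with $c_j=c$ independently with probability $\eta$. Reveal the identity, label, and type of each sampled device. Let $F_{c,r}$, for $0\le r\le M$, be the entire transcript after $r$ rounds of level $c$.

*Step 1: Few types are substantially revealed.* Define

$$
\ell_j^{c,r}(\omega)=\frac{\mathbb P(\omega_j=\omega\mid F_{c,r})}{\mathbb P(\omega_j=\omega)},\qquad \ell_j^{c,r}=\ell_j^{c,r}(\omega_j).
$$

Let $G$ be $F_{c,r}$ with the types deleted, and let $S$ be the set of devices sampled so far. Then $G$ determines $S$, and $F_{c,r}=(G,\omega_S)$. The prior of the types is a product, so the chain rule gives

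$$
\mathbb E\sum_{j\notin S}\mathrm{KL}(P_{\omega_j\mid F_{c,r}}\|P_{\omega_j})\le\mathbb E\,\mathrm{KL}(P_{\omega\mid G}\|P_\omega)\le\mathsf H(G).
$$

The function $\ell\ln\ell-\ell+1$ is nonnegative, and it is at least $\ell(\ln\theta-1)$ for $\ell>\theta$. Hence

$$
\mathbb E\,\#\{j:\ell_j^{c,r}>\theta\}\le\mathbb E|S|+\frac{\mathsf H(G)}{\ln\theta-1}. \tag{4}
$$

Write $x_{jc}=\mathbb P(c_j=c)$. Level $c$ contributes at most $\epsilon\sum_jx_{jc}$ to $\mathbb E|S|$. By (a) and subadditivity, its contribution to $\mathsf H(G)$ is at most

$$
H_c=\epsilon\sum_jx_{jc}\ln\frac{\mathrm eM}{\eta x_{jc}} .
$$

We have $\ln(\mathrm eM/\eta)\le3\lambda$ and $x\ln(1/x)\le x\lambda+1/M$. The numbers $2^c$ over the possible levels of $j$ sum to at most $2\bar W_j$. Thus (c) gives

$$
\sum_c2^cH_c\le\epsilon(4\lambda+2)V\le5\epsilon\lambda V.
$$

Multiply (4) by $2^{c+1}$ and sum over $c$. Only levels $c'\ge c$ enter $F_{c,r}$, and $\sum_{c\le c'}2^{c+1}=4\cdot2^{c'}$. For every $r$, we obtain

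$$
\mathbb E\sum_jW_j\mathbf 1\{\ell_j^{c_j,r}>\theta\}\le4\epsilon V+\frac{20\epsilon\lambda V}{\ln\theta-1}\le\frac V4, \tag{5}
$$

using $\ln\theta-1\ge(\ln\lambda)/4$.

*Step 2: Posterior conflicts are small.* Fix a deterministic test $\psi$. Let $D_c=\sum_{k:c_k=c}\psi(k,\omega_k,\mu_k)\le M$, and let $Y_{c,r}$ be the part of this sum sampled in round $r$. Given all records and all earlier rounds, the mean of $\exp(-Y_{c,r})$ is at most $\exp(-\eta D_c/2)\le1-\eta D_c/4$. Consequently,

$$
\mathbb E[\exp(-Y_{c,r})\mid F_{c,r-1}]\le\exp\left(-\tfrac\eta4\,\mathbb E[D_c\mid F_{c,r-1}]\right).
$$

Define

$$
\Theta_{c,r}(\psi)=\sum_{c'\ge c}\mathbb E[D_{c'}\mid F_{c',r}],\qquad
Z_c(\psi)=\exp\Big(\frac\eta4\sum_{r=0}^{M-1}\Theta_{c,r}(\psi)-\sum_{c'\ge c}\sum_{r=1}^MY_{c',r}\Big).
$$

Iterating the preceding inequality gives $\mathbb EZ_c(\psi)\le1$. The quantity $\Theta_{c,r}(\psi)$ is a function of $F_{c,r}$. The quantity $Z_c(\psi)$ is a function of $F_{c,M}$ and is convex in $\psi$.

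Let $Z_j$ be the function $Z_{c_j}$ evaluated at $\chi_{j,\xi_j}$. By (b), $Z_j\le\sum_{a\le M}Z_{c_j}(\psi_{j,\omega_j,a})$ for fixed tests $\psi_{j,\omega,a}$. Conditioning on $F_{c,M}$ yields

$$
\mathbb E\big[Z_j\mathbf 1\{c_j=c,\ \ell_j^{c,M}\le\theta\}\big]\le\theta\sum_\omega\mathbb P(\omega_j=\omega)\sum_a\mathbb EZ_c(\psi_{j,\omega,a})\le\theta M .
$$

Since $\ln Z\le3\lambda+Z/M^3$, condition (c) implies

$$
\mathbb E\sum_jW_j\mathbf 1\{\ell_j^{c_j,M}\le\theta\}\ln Z_j\le3\lambda V+\frac{4\theta V}{M}\le4\lambda V .
$$

Let $\bar r$ be independent and uniform on $\{0,\dots,M-1\}$, and put $\Theta_j=\Theta_{c_j,\bar r}(\chi_{j,\xi_j})$. Given the records, the sum of the $Y$ terms in $\ln Z_j$ has mean $\epsilon X_j$. By (d),

$$
\mathbb E\sum_jW_j\mathbf 1\{\ell_j^{c_j,M}\le\theta\}\,\Theta_j\le\frac4\epsilon(4\lambda V+4\epsilon\lambda V)\le\frac{RV}{8}. \tag{6}
$$

*Step 3: The rule.* The seed is an independent copy of $\bar r$ and the full transcript. A device $j$ of actual type $\omega$ requests each positive-value record $\xi$ of type $\omega$ and level $c$ with probability

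$$
\frac{\mathbb P(\xi_j=\xi\mid F_{c,\bar r})}{R\,\mathbb P(\omega_j=\omega)}\,\mathbf 1\{\ell_j^{c,\bar r}(\omega)\le\theta\}.
$$

By (c), the device has at most $2\lambda$ possible levels. These probabilities therefore sum to at most $2\lambda\theta/R\le1$. Averaging over the seed proves (2).

Given the seed, the requests are independent. Device $k$ requests a record $\xi'$ of level $c'$ with probability at most $\mathbb P(\xi_k=\xi'\mid F_{c',\bar r})/R$. Given also that $j$ requests $\xi$ at level $c$, the mean of $\hat X_j$ is thus at most $\Theta_{c,\bar r}(\chi_{j,\xi})/R$. By Jensen's inequality and the tower property, the left side of (3) is at least

$$
\frac1R\,\mathbb E\sum_jW_j\mathbf 1\{\ell_j^{c_j,\bar r}\le\theta\}\Big(1-\frac{2\Theta_j}{R}\Big)^+ .
$$

Insert the further indicator $\mathbf 1\{\ell_j^{c_j,M}\le\theta\}$ and drop the positive part. Applying (5) twice and (6) once gives the lower bound $(V/2-V/4)/R$. This proves (3). ∎

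### B. Proof of Lemma 2

Write $b=b^{\max}$ and $\bar b_t=\min\{b,\,b_1+\sum_{s<t}u_s\}$. Only requests of size $x\le\bar b_t$ occur in slot $t$. Call a request *large* if $x>\bar b_t/2$, and *small* otherwise. Call it *early* if $\bar b_t<b$, and *late* otherwise.

Early small, late small, and late large requests form three classes. Early large requests are classified by $\lfloor\log_2\nu\rfloor$, where $\nu\in[1,Q]$ counts the possible request sizes in $(\bar b_t-x,x]$. There are at most $4+\log_2Q$ classes.

The device picks one class uniformly at the start. It retains each request of that class independently with probability $1/64$, and admits a retained request whenever the battery allows. Condition on the class, and let $\tilde x_s$ be the size retained in slot $s$. It suffices to show that a request of size $x$ in slot $t$ is unaffordable with probability at most $1/2$. This event depends only on earlier slots.

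*Early classes.* No energy has overflowed, so failure implies $\sum_{s<t}\tilde x_s>z$, where $z=\bar b_t-x$. We claim that every feasible sequence satisfies

$$
\sum_{s<t:\ x_s^*\text{ in the class}}\min\{1,x_s^*/z\}\le5, \tag{7}
$$

where each term is $1$ if $z=0$. Markov's inequality then bounds the failure probability by $5/64$.

For the small class, (7) follows from $z\ge\bar b_t/2$ and $\sum_{s<t}x_s^*\le\bar b_t$.

For a large class, list the expenditures in (7) chronologically as $y_1,y_2,\dots$, in slots $s_1,s_2,\dots$. Put $z_n=\bar b_{s_n}-y_n$. Then

$$
y_1+\dots+y_{n-1}\le z_n<y_n .
$$

Hence the intervals $(z_n,y_n]$ are disjoint, and the entries $y_n\le z$ sum to at most $2z$. Among the other entries, at most one has $z_n<z$. At most one exceeds $x$, since $x>\bar b_t/2$. Each remaining interval lies in $(z,x]$ and contains more than $\nu/2$ possible sizes, so there is at most one of them. This proves (7).

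*Late classes.* Nothing is spent before the battery first fills. On failure, let $r<t$ be the last slot with a full battery. Put $U_r=\sum_{s=r}^{t-1}u_s$ and $\Sigma_r=\sum_{s=r}^{t-1}\tilde x_s$. For the small class, failure implies $\Sigma_r>U_r+b/2$. For the large class, it implies $\Sigma_r>U_r$, and hence also $\Sigma_r>b/2$. In both cases,

$$
\Sigma_r>(b+U_r)/3 .
$$

For each fixed $r$, feasibility of $x^*$ gives $\mathbb E\Sigma_r\le(b+U_r)/64$. The $\tilde x_s$ are independent and lie in $[0,b]$. As $r$ decreases from $t$,

$$
\exp\big(3\Sigma_r/b-(\mathrm e^3-1)\,\mathbb E\Sigma_r/b\big)
$$

is therefore a nonnegative supermartingale starting at $1$. On failure it exceeds $\exp(1-(\mathrm e^3-1)/64)>2$. By the maximal inequality, this has probability at most $1/2$. ∎

### C. Proof of Theorems 1 and 2

Fix a deterministic optimal centralized policy $p^*$. Let $\omega_{j,t}$ consist of the harvests of $j$ before slot $t$ and its outgoing gains through slot $t$. These types are independent across devices, and together they determine $p_t^*$. Steps 1–4 treat one slot and omit $t$.

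*Step 1: Records.* For powers $p$, define

$$
w_{ij}=a_{ij}\exp\Big(-\frac{\varphi\sigma_i^2}{p_jh_{ij}}\Big),\qquad
\alpha_{ijk}=1-\exp\Big(-\frac{\varphi p_kh_{ik}}{p_jh_{ij}}\Big)
$$

for $i\in\mathcal N_j$ and $k\in\mathcal N_i\setminus\{j\}$. Set both to zero for other indices and when $p_jh_{ij}=0$. The slot throughput is $\sum_{i,j}w_{ij}\prod_k(1-\alpha_{ijk})$.

Under $p^*$, put each $i$ with $w_{ij}>0$ into a random set $\mathcal L_j$ with probability $\prod_k(1-\alpha_{ijk})$. The record of $j$ is $\xi_j=(\omega_j,p_j^*,\mathcal L_j)$. Let

$$
W_j^0=\sum_{i\in\mathcal L_j}w_{ij},\qquad\delta_{jk}=\sum_{i\in\mathcal L_j}w_{ij}\alpha_{ijk},\qquad V_j=\mathbb EW_j^0 .
$$

Then $V^*=\sum_jV_j$ is the centralized throughput of the slot. Suppose any set $\mathcal A$ of devices transmits according to arbitrary records of their own types. Then $j\in\mathcal A$ delivers at least

$$
\Big(W_j^0-\sum_{k\in\mathcal A}\delta_{jk}\Big)^+, \tag{8}
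$$

computed from those records. Call two devices *linked* if they share a neighbor. Each device is linked to fewer than $\Delta^2$ others, and $\delta_{jk}=0$ unless $j$ and $k$ are linked.

*Step 2: Rare values.* The event $E_j=\{W_j^0>4\Delta V_j\}$ has probability at most $1/(4\Delta)$. Suppose that $\sum_j\mathbb E[W_j^0\mathbf 1_{E_j}]\ge V^*/2$. Let each $j$ independently request power $p$ with probability $\mathbb P(p_j^*=p,E_j\mid\omega_j)$. Every link is then free of interferers with probability at least $3/4$, independently of its sender. These requests deliver at least $3V^*/8$.

Otherwise, set $W_j=W_j^0$ when $V_j/4\le W_j^0\le4\Delta V_j$, and $W_j=0$ in all other cases. This keeps expected value at least $V^*/4$. Put $\bar W_j=4\Delta V_j$.

*Step 3: Zero hops.* Reset $W_j$ to zero if some linked $k$ has $V_k>8\Delta^2V_j$. Charging $V_j$ to $k$ shows that this loses at most $V^*/8$. Positive values of linked devices now differ by a factor at most $128\Delta^3$.

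Let $K=\lceil\log_2(256\Delta^3)\rceil\le6\Delta$. Keep only the values whose level lies in the best residue class modulo $K$. Then $V\ge V^*/(8K)$, and any two positive-value records of linked devices have the same level.

Apply Lemma 1 with $M=M_0\Delta^4Q$, the power as label, and tests $\delta_{jk}/W_j$. Condition (a) is clear. For a fixed type of $j$, each test is a convex combination of the at most $\Delta Q$ functions $\alpha_{ijk}$ indexed by $(i,p_j)$. This gives (b). Condition (c) follows from $16\Delta\le M$ and

$$
\sum_j\bar W_j=4\Delta V^*\le192\Delta^2V\le MV/\Delta^2 .
$$

For (d), let $A_{ij}=\sum_k\alpha_{ijk}\le\Delta$. If $A_{ij}>\lambda$, then $i$ enters $\mathcal L_j$ with probability at most $1/M$. Also, $w_{ij}\le\bar W_j$ whenever $i\in\mathcal L_j$ and $W_j>0$. Hence

$$
\mathbb E\sum_{j:W_j>0}\sum_k\delta_{jk}\le\lambda V+\frac{\Delta^2}{M}\sum_j\bar W_j\le2\lambda V . \tag{9}
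$$

Linked requests have equal levels, so $\hat X_j$ accounts for every interferer of $j$. By (3) and (8), the requests deliver at least $V^*\ln\Lambda/(C\Lambda^3)$.

*Step 4: Two hops.* Use the values from Step 2, without the deletions of Step 3. Take $M=M_0\Delta^4Q2^f$, labels $(p_j^*,\mathcal L_j)$, and tests

$$
\min\{1,(\delta_{jk}+\delta_{kj})/W_j\}.
$$

The type and label now determine the record, so (a) and (b) hold. Condition (c) and inequality (9) hold as before. Counting each $\delta_{jk}$ at most twice gives (d).

Let $\mathcal A$ consist of the requesters with $\hat X_j\le1/2$. For $j\in\mathcal A$, none of the minima in $\hat X_j$ is truncated. For each pair in $\mathcal A$, charge $\delta_{jk}+\delta_{kj}$ to a member of lowest level. Device $j$ is charged at most $\hat W_j/2$. By (8), the set $\mathcal A$ delivers at least

$$
\frac12\sum_{j\in\mathcal A}\hat W_j\ge\frac12\sum_j\hat W_j(1-2\hat X_j)^+ .
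$$

By (3), its mean is at least $V^*\ln(\Lambda+f)/(C(\Lambda+f)^2)$. Include all private coins in the shared seed. Then $j$ can compute $\hat X_j$ from the types of the linked devices, which lie within two hops.

*Step 5: Batteries.* Use independent seeds and coins in different slots. Condition on all gains and harvests. The requests of $j$ are then independent across slots. By (2) or Step 2, power $p>0$ is requested in slot $t$ with probability at most

$$
\mathbb P(p_{j,t}^*=p\mid\omega_{j,t})=\mathbb P(p_{j,t}^*=p\mid\omega_{j,T}).
$$

The equality holds because $p^*$ is causal and the other types are independent of $\omega_{j,T}$. The right side gives the marginals of a random sequence that is feasible for the harvests of $j$. Thus Lemma 2 applies.

We run the admission rule as though admitted requests were never withdrawn. The true battery is then at least as full as the rule assumes. Given also all requests in slot $t$, each is admitted with probability at least $1/(C\ln Q)$. Rejecting other requests only reduces interference. Summing over $t$ proves both bounds.

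*Step 6: Markov rules.* We use the standard argument for independent transitions [15]. Fix a best realization of all seeds and coins in the zero-hop policy. Each device then acts on its own type alone. With the other rules fixed, device $j$ faces a finite-horizon MDP with state $(b_{j,t},(h_{ij,t})_i)$, whose reward is the expected total slot throughput. Replace its rule by an optimal deterministic Markov rule, and repeat for every device. The throughput never decreases. ∎

### D. Proof of Theorem 3

*Step 1: From a digraph to a network.* Take a digraph with vertex weights $w_v\in(0,1]$, and fix $\rho\in(0,1)$. For each vertex $v$, create a sender $v$ and a sink $v'$. Join $v'$ to $v$ and to every $u$ with $u\to v$. Set $a_{v'v}=a_{vv'}=w_v/2$, and put all remaining weight on the diagonal. Let the powers be $\{0,1\}$, and let $\varphi$, all noise variances, and all gains equal $1$.

Take $T=2$ and empty initial batteries with room for one transmission. In each slot, each sender harvests the energy for one transmission with probability $\rho$. No other device harvests. Call a sender *active* if it harvests in slot 1. If $\beta_v$ indicates transmission in slot 2, the throughput is $1/(2\mathrm e)$ times

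$$
\mathbb E\sum_vw_v\beta_v\exp\Big(-\sum_{u\to v}\beta_u\Big). \tag{10}
$$

For this theorem, add a device that never harvests and is adjacent to all others. The diameter is two, so $\Phi_2=\Phi^*$. The neighbors of a sender have deterministic observations. Under a one-hop policy, the $\beta_v$ are therefore independent, with $\mathbb E\beta_v\le\rho$.

For Remark 4, keep the senders charged instead. Let $h_{v'v,t}$ be zero in slot 1 and i.i.d. Bernoulli$(\rho)$ afterwards. A sender with zero gain may be assumed silent. Given the past, every later slot is a fresh copy of (10). The only difference is that $v'$ also observes whether $v$ is active.

*Step 2: The digraph.* Let $L$ be a large integer, and set

$$
\rho=L^{-5},\qquad g=\lfloor L/\ln L\rfloor,\qquad n=\lceil\exp(18L)\rceil .
$$

There are $L$ layers. Layer $i\in\{1,\dots,L\}$ has $L4^i$ groups of $n$ blocks each. Each block has $g$ vertices of weight $4^{-i}$. The total number of blocks is at most $\exp(20L)$.

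For each ordered pair of distinct blocks, in layers $i$ and $k$, draw an arc independently with probability

$$
\gamma_{ik}=4^{-\min\{i,k\}}\big(2^{-|i-k|}+1/L\big)\le1/2 .
$$

An arc between blocks stands for all arcs from the vertices of the first to those of the second. There are no arcs inside blocks. The network has degree at most $\exp(21L)$.

*Step 3: The centralized value.* Visit the groups in increasing order of layer. From each, select a fully active block with no arc to or from an earlier selection. For a candidate in layer $k$, the arc probabilities to earlier selections sum to at most

$$
\sum_{i\le k}L4^i\gamma_{ik}\le3L .
$$

Since $1-\gamma\ge\exp(-2\gamma)$, the candidate qualifies with probability at least $\rho^g\exp(-12L)\ge\exp(-17L)$. Given the past, the candidates in a group qualify independently. A group thus fails with probability at most $\exp(-\mathrm e^L)$.

All groups succeed with probability $1-o(1)$, and the selected weight is then $L^2g$. Hence, with probability $1-o(1)$ over the digraph, the centralized value of (10) is at least $L^2g/2$.

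*Step 4: A density property.* Put $s_i=800L^24^i$. We require the following for all $i\le k$: any $s_i$ blocks of layer $k$ send at least $\gamma_{ik}s_i^2/4$ arcs to any $s_i$ blocks of layer $i$.

The mean count is at least $\gamma_{ik}s_i^2/2$. By Chernoff's bound, a fixed pair of sets fails with probability at most $\exp(-\gamma_{ik}s_i^2/16)\le\exp(-50Ls_i)$. For each $(i,k)$, there are at most $\exp(40Ls_i)$ pairs. We may therefore fix a digraph with this property and that of Step 3.

*Step 5: The one-hop value.* For a block $B$ in layer $i(B)$, let $y_B=\sum_{v\in B}\mathbb E\beta_v\le L^{-4}$. By independence, (10) is at most

$$
\sum_B4^{-i(B)}y_B\exp\Big(-\frac12\sum_{B'\to B}y_{B'}\Big). \tag{11}
$$

Write the total mass $\sum y_B$ of layer $i$ as $4^i\nu_i$. Call the layer *busy* if $\nu_i\ge800/L^2$. A layer that is not busy contributes at most $800/L^2$ to (11).

Let $k\ge i$ be busy. On layer $k$, the vector $s_iy_B/(4^k\nu_k)$ has entries in $[0,1]$ and sum $s_i$. It is thus a convex combination of indicators of $s_i$-element sets. By Step 4, any $s_i$ blocks of layer $i$ receive total mass at least $s_i\gamma_{ik}4^k\nu_k/4$. Therefore, all but at most $s_i$ blocks $B$ of layer $i$ satisfy

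$$
\sum_{B'\to B}y_{B'}\ge\frac{\gamma_{ik}4^k\nu_k}{4}\ge\frac{2^{k-i}\nu_k}{4}.
$$

Let $t_i=\max\{2^{k-i}\nu_k:k\ge i\text{ busy}\}$, with $t_i=0$ if there is no such $k$. For a busy layer $i$, apply the last bound with a maximizing $k$. The exceptional blocks contribute at most $4^{-i}s_iL^{-4}=800/L^2$. The others contribute at most $\nu_i\exp(-t_i/8)\le t_i\exp(-t_i/8)$.

Since $t_i\ge2t_{i+1}$, the intervals $(t_i/2,t_i]$ are disjoint. Thus (11) is at most

$$
\frac{800}{L}+\sum_i2\int_{t_i/2}^{t_i}\mathrm e^{-x/8}\,dx\le\frac{800}{L}+16\le17 .
$$

We conclude that $\Phi^*/\Phi_1\ge L^2g/34$. Taking $L=\lfloor(\ln\Delta)/21\rfloor$ proves the theorem. ∎

### E. Proof of Theorem 4

Let $\mathcal G$ be an undirected graph with degrees at most $D$ and balls $B_r(v)$. Its vertices carry independent inputs, each consisting of a Bernoulli$(\rho)$ activity bit and an independent uniform priority. Define

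$$
\Psi_r=\sup\Big\{\sum_v\mathbb Ex_v-\sum_{uv\in E(\mathcal G)}\mathbb Ex_ux_v\Big\}.
$$

The supremum is over functions $x_v\in[0,1]$ of the inputs in $B_r(v)$ that vanish when $v$ is inactive.

**Lemma 3.** If $r\ge1$ and $\mathcal G$ has girth greater than $2r+1$, then $\Psi_r\le48(1+\log^*D)\,\Psi_{r-1}$.

*Proof:* Take $x$ with positive objective, and put $S=\sum_v\mathbb Ex_v$. The objective and $\sum_{uv}\mathbb Ex_ux_v$ are both at most $S$. Writing conditioning on a set for conditioning on its inputs, define

$$
y_v=\mathbb E[x_v\mid B_{r-1}(v)],\qquad z_{vu}=\mathbb E[x_v\mid B_{r-1}(v)\cup B_{r-1}(u)]\quad(u\sim v).
$$

By the girth assumption, $B_r(u)\cap B_r(v)=B_{r-1}(u)\cup B_{r-1}(v)$. Hence $\mathbb Ex_ux_v=\mathbb Ez_{uv}z_{vu}$.

Condition on the inputs in $B_{r-1}(v)$, with $y_v>0$. The sets $B_{r-1}(u)\setminus B_{r-1}(v)$ are disjoint for different neighbors $u$. The events $E_{vu}=\{z_{vu}<y_v/2\}$ are therefore independent. Let $N_v$ count those that occur, and let $\bar N_v$ be its conditional mean.

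Under the measure with density $x_v/y_v$, the mean of $N_v$ is at most $\bar N_v/2$. Jensen's inequality and $x_v\le1$ give

$$
\exp(-\bar N_v/2)\le\frac{\mathbb E[x_v\exp(-N_v)]}{y_v}\le\frac{\exp(-(1-1/\mathrm e)\bar N_v)}{y_v}.
$$

Thus $\bar N_v\le8\ln(1/y_v)$.

Let $I=\log^*D$. For $0\le i<I$, put $y_v^{(i)}=y_v\mathbf 1\{1/\tau_{i+1}<y_v\le1/\tau_i\}$. Put $y_v^{(I)}=y_v\mathbf 1\{y_v\le1/\tau_I\}$. For every edge $uv$,

$$
\sum_{i<I}y_u^{(i)}y_v^{(i)}\le4z_{uv}z_{vu}+\sum_{i<I}\frac{y_v^{(i)}\mathbf 1_{E_{vu}}+y_u^{(i)}\mathbf 1_{E_{uv}}}{\tau_i}.
$$

Whenever $y_v^{(i)}>0$ and $i<I$, we have $\bar N_v\le8\tau_i$. Also, $\tau_I\ge D$ gives $\sum_{uv}y_u^{(I)}y_v^{(I)}\le\sum_vy_v^{(I)}$. Summing over edges yields

$$
\sum_{i\le I}\sum_{uv}\mathbb Ey_u^{(i)}y_v^{(i)}\le4S+8S=12S .
$$

Each of the $I+1$ families $y^{(i)}/24$ is admissible for $\Psi_{r-1}$. Their objectives sum to at least $S/24-12S/24^2=S/48$, which proves the lemma. ∎

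*Step 1: The graph.* Let $d=\lfloor(\Delta-3)/2\rfloor$ and $\rho=d^{-1/2}$. Take $N$ sufficiently large in terms of $d$ and $\kappa$, and draw the random graph $G(N,d/N)$.

A set of $s\ge8N/\sqrt d$ vertices spans fewer than $ds^2/(8N)$ edges with probability at most $\exp(-ds^2/(32N))\le\exp(-s\sqrt d/4)$. There are at most $d^{s/2}$ such sets. With probability $1-o(1)$, every set of every such size spans at least $ds^2/(8N)$ edges.

Choose $K=\lfloor N\ln d/(8d)\rfloor$ disjoint groups of $\lfloor8d/\ln d\rfloor$ vertices. From each in turn, try to select an active vertex adjacent to no earlier selection. Given the past, candidates qualify independently, each with probability at least $\rho(1-d/N)^K\ge d^{-3/4}$. The expected number of failed groups is $o(K)$ as $d\to\infty$.

Delete every vertex that has degree above $2d$ or lies on a cycle of length at most $2\kappa+3$. The expected number deleted is at most

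$$
N\exp(-d/3)+\sum_{l\le2\kappa+3}d^l=o(K).
$$

By Markov's inequality, we can fix a resulting graph $\mathcal G$ with the density property whose active vertices contain an independent set of expected size at least $K/2$.

*Step 2: Radius zero.* For $r=0$, the objective is multilinear in the means $\mathbb Ex_v\in[0,\rho]$. Hence

$$
\Psi_0\le\max_U\{\rho|U|-\rho^2|E(U)|\},
$$

where $E(U)$ is the set of edges inside $U$. The density property makes this expression nonpositive when $|U|\ge8N/\sqrt d$. Therefore $\Psi_0\le8N/d$.

*Step 3: Radius $\kappa$.* Build the network of Appendix D from $\mathcal G$, with unit weights and both orientations of every edge. Omit the device adjacent to all others. Instead, connect consecutive sinks by paths of length $\kappa+1$ through devices that never harvest. All degrees are at most $2d+3\le\Delta$.

Under a $\kappa$-hop policy, $\beta_v$ depends only on the activity bits in $B_\kappa(v)$. Let $x_v$ indicate that $v$ transmits and has a smaller priority than each of its $n_v$ transmitting neighbors in $\mathcal G$. This family is admissible for $\Psi_{\kappa+1}$, and $x_ux_v=0$ on every edge. Moreover,

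$$
\mathbb Ex_v=\mathbb E\frac{\beta_v}{1+n_v}\ge\mathbb E[\beta_v\exp(-n_v)].
$$

By Lemma 3, the value (10) is at most

$$
\Psi_{\kappa+1}\le\big(48(1+\log^*\Delta)\big)^{\kappa+1}\,\frac{8N}{d}.
$$

The centralized value is at least $K/2\ge N\ln d/(17d)$. Dividing the two bounds proves the theorem. ∎

## References

[1] K. Zhang, X. Cao, and K. B. Letaief, "Decentralized federated learning with energy harvesting devices," arXiv:2602.14051, 2026.

[2] G. Qu, A. Wierman, and N. Li, "Scalable reinforcement learning for multiagent networked systems," *Operations Research*, 2022.

[3] Y. Zhang, G. Qu, P. Xu, Y. Lin, Z. Chen, and A. Wierman, "Global convergence of localized policy iteration in networked multi-agent reinforcement learning," arXiv:2211.17116, 2022.

[4] Y. Zhang, Y. Murthy, L. Shi, and A. Wierman, "Finite-sample convergence in networked average reward MARL: Decentralization pitfalls and entropy remedies," arXiv:2611.04072, 2026.

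[5] M. O. Karabag, C. Neary, and U. Topcu, "Planning not to talk: Multiagent systems that are robust to communication loss," arXiv:2201.06619, 2022.

[6] X. Qin and R. Berry, "Exploiting multiuser diversity for medium access control in wireless networks," in *Proc. IEEE INFOCOM*, 2003.

[7] D. Shaviv and A. Özgür, "Universally near optimal online power control for energy harvesting nodes," arXiv:1511.00353, 2015.

[8] M. K. Sharma, A. Zappone, M. Assaad, M. Debbah, and S. Vassilaras, "Distributed power control for large energy harvesting networks: A multi-agent deep reinforcement learning approach," arXiv:1904.00601, 2019.

[9] D. J. Kleitman and K. J. Winston, "On the number of graphs without 4-cycles," *Discrete Mathematics*, 1982.

[10] N. Alon and V. Rödl, "Sharp bounds for some multicolor Ramsey numbers," *Combinatorica*, 2005.

[11] P. Raghavendra and N. Tan, "Approximating CSPs with global cardinality constraints using SDP hierarchies," in *Proc. ACM-SIAM SODA*, 2012.

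[12] M. Feldman, O. Svensson, and R. Zenklusen, "Online contention resolution schemes," in *Proc. ACM-SIAM SODA*, 2016.

[13] M. Babaioff, N. Immorlica, and R. Kleinberg, "Matroids, secretary problems, and online mechanisms," in *Proc. ACM-SIAM SODA*, 2007.

[14] S. Khoury and A. Schild, "Round elimination via self-reduction: Closing gaps for distributed maximal matching," arXiv:2505.15654, 2025.

[15] C. V. Goldman and S. Zilberstein, "Decentralized control of cooperative systems: Categorization and complexity analysis," *Journal of Artificial Intelligence Research*, 2004.
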